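# A Parity Theorem for Higher Order Invexity and Pseudoinvexity with Taylor Kernels and a Nondegenerate Minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** At first order, invex and pseudoinvex functions form the same class. We decide whether this persists at order $k\ge3$, for the Taylor kernel and for $C^k$ functions on $\mathbb R^n$ that have a nondegenerate minimizer. In every dimension, the two classes coincide if and only if $k$ is odd, and then both consist of star-convex polynomials of degree less than $k$. In the same setting, weak duality for the unconstrained higher order dual characterizes pseudoinvexity only for $k=3$. Consequences are drawn for the nondifferentiable symmetric dual programs of Gulati and Verma.

*Mathematics Subject Classification.* Primary 90C46, 26B25; Secondary 49N15.

*Keywords.* Higher order invexity; higher order pseudoinvexity; Taylor kernel; star-convex polynomial; symmetric duality.

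## 1. Introduction

Invexity was introduced by Hanson [5] as a substitute for convexity in optimality and duality theorems. Craven and Glover [2] and Ben-Israel and Mond [1] showed that a differentiable function is invex exactly when all its stationary points are global minimizers. It follows that every pseudoinvex function is invex, possibly with another map $\eta$.

Mangasarian [8] formulated higher order dual programs by means of an auxiliary function $h(u,p)$, which we call the kernel. Mond and Zhang [9] studied them under higher order invexity. Gulati and Verma [4] proposed two nondifferentiable higher order symmetric dual pairs. They treat the Wolfe type pair under higher order invexity and the Mond-Weir type pair under higher order pseudoinvexity. In both definitions, a single vector $\eta(x,u)$ must serve for all $p$. This raises the question whether their second hypothesis admits any more functions than the first.

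The closest earlier work known to us is that of Zălinescu [11], who gave intrinsic characterizations of second order generalized convexity notions. Order two is not considered here. Ivanov [6] extended the stationary point characterization to a different notion of higher order invexity, based on directional derivatives. Kabgani and Ahookhosh [7] showed that a function majorized by all its Taylor polynomials of a fixed even order is a polynomial. The rigidity found below has the opposite parity and does not come from the sign of the Taylor remainder.

We answer the question for the Taylor kernel of each order $k\ge3$. Among $C^k$ functions on $\mathbb R^n$ with a nondegenerate minimizer, let $\mathcal I_k$ be the invex ones and $\mathcal P_k$ the pseudoinvex ones. Let $\mathcal W_k$ consist of those whose unconstrained dual of order $k$ satisfies weak duality. For every $n\ge1$ we prove the following.

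| Order | Relation | Members of $\mathcal P_k$ |
|---|---|---|
| $k=3$ | $\mathcal I_k=\mathcal P_k=\mathcal W_k$ | the strictly convex quadratics |
| odd $k\ge5$ | $\mathcal I_k=\mathcal P_k\subsetneq\mathcal W_k$ | the polynomials of degree $<k$ that are star-convex about a nondegenerate minimizer |
| even $k\ge4$ | $\mathcal I_k\subsetneq\mathcal P_k\subsetneq\mathcal W_k$ | not all polynomials |

For odd $k\ge5$ and $n\ge4$, we also show that $\mathcal W_k$ contains functions that are not polynomials. The rigidity of $\mathcal P_k$ therefore cannot be deduced from weak duality. Odd orders are treated in Section 3 and even orders in Section 4. Section 5 applies the results to the programs of [4], and Section 6 shows that nondegeneracy cannot be dropped.

## 2. Preliminaries

Throughout, $k\ge3$, and $\Pi_k$ is the space of real polynomials on $\mathbb R^n$ of degree at most $k$. We write $x=(x_1,x')\in\mathbb R\times\mathbb R^{n-1}$ and $e_1=(1,0)$. Terms in $x'$ are omitted when $n=1$.

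**Definition 2.1** ([4, Definitions 2.2 and 2.3])**.** A function $\phi$ is *higher order invex at $u$* with kernel $h$ if for each $x$ there is $\eta\in\mathbb R^n$ such that, for all $p$,
$$\phi(x)-\phi(u)-h(u,p)+p^T\nabla_ph(u,p)\ge\eta^T[\nabla\phi(u)+\nabla_ph(u,p)].$$
It is *higher order pseudoinvex at $u$* if for each $x$ there is $\eta$ such that, for all $p$, the left side is nonnegative whenever the right side is.

**Definition 2.2.** For $\phi\in C^k(\mathbb R^n)$, the *Taylor polynomial* at $u$ and the *Taylor kernel* of order $k$ are
$$T_u\phi(t)=\sum_{j=0}^k\frac1{j!}\nabla^j\phi(u)[t-u]^j,\qquad h(u,p)=\sum_{j=2}^k\frac1{j!}\nabla^j\phi(u)[p]^j.$$
With this kernel we speak of invexity and pseudoinvexity *of order $k$*.

For a differentiable function $Q$, put
$$\Lambda_Q(t;\zeta)=Q(t)+\nabla Q(t)^T(\zeta-t).$$
If $Q=T_u\phi$ and $t=u+p$, then $\nabla\phi(u)+\nabla_ph=\nabla Q(t)$ and $\phi(u)+h-p^T\nabla_ph=\Lambda_Q(t;u)$. So invexity and pseudoinvexity of order $k$ require, respectively,
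$$\Lambda_Q(t;u+\eta)\le\phi(x)\quad\text{for all }t,\tag{2.1}$$
$$\eta^T\nabla Q(t)\ge0\ \Rightarrow\ \Lambda_Q(t;u)\le\phi(x)\quad\text{for all }t.\tag{2.2}$$
The higher order dual of the problem $\min\phi$ maximizes $\phi(u)+h-p^T\nabla_ph$ subject to $\nabla\phi(u)+\nabla_ph=0$. Weak duality for it means that, for all $u$, $t$ and $x$,
$$\nabla Q(t)=0\ \Rightarrow\ Q(t)\le\phi(x).\tag{2.3}$$

**Definition 2.3.** A point $\bar x$ is a *nondegenerate minimizer* of $\phi$ if $\nabla\phi(\bar x)=0$ and $\nabla^2\phi(\bar x)$ is positive definite. The classes $\mathcal I_k$, $\mathcal P_k$, $\mathcal W_k$ consist of the $C^k$ functions that have such a point and, respectively, are invex of order $k$ everywhere, are pseudoinvex of order $k$ everywhere, or satisfy (2.3).

Clearly $\mathcal I_k\subset\mathcal P_k\subset\mathcal W_k$.

**Definition 2.4.** A differentiable function $\phi$ is *star-convex about* a stationary point $\bar x$ if $\Lambda_\phi(t;\bar x)\le\phi(\bar x)$ for all $t$.

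Equivalently, $[\phi(\bar x+\lambda d)-\phi(\bar x)]/\lambda$ is nondecreasing in $\lambda>0$ for every $d$. In particular, $\bar x$ is a global minimizer. This is the star-convexity inequality of Nesterov and Polyak [10], taken at $\bar x$.

**Definition 2.5.** A polynomial $Q$ has a *well above $c$* if there is a closed ball $B$ on which $\nabla^2Q$ is positive definite and
$$\min_{\partial B}Q>\max\{c,\ \min_BQ\}.$$

Such a polynomial has a stationary point in $B$. For fixed $c$, these polynomials form an open subset of $\Pi_k$.

## 3. Invexity and Pseudoinvexity of Odd Order

The main step is the following lemma.

**Lemma 3.1.** *Let $\Phi$ be a polynomial on $\mathbb R^n$ and let $\eta\in\mathbb R^n$. Suppose that*

*(i) $\eta^T\nabla\Phi(p)\ge0\Rightarrow\Phi(p)\le p^T\nabla\Phi(p)$ for all $p$,*

*(ii) $\Phi$ has a well above $0$.*

*Then $\Phi$ has even degree.*

*Proof.* If $\eta=0$, then (i) holds with every other vector in place of $\eta$. We may therefore assume $|\eta|=1$.

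*Step 1: the polynomial $\mu(\tau)=\Phi(\tau\eta)$ tends to $+\infty$ as $\tau\to\pm\infty$.*

Let $B$ be the ball given by (ii), and choose $\gamma$ with
$$\max\{0,\min_B\Phi\}<\gamma<\min_{\partial B}\Phi.$$
The set $K=\{p\in B:\Phi(p)\le\gamma\}$ is nonempty, compact and interior to $B$. Let $p^*$ be a point of $K$ nearest to the line $\mathbb R\eta$, and let $s$ be its component orthogonal to $\eta$.

Suppose $s\ne0$. If $s^Td<0$, then $p^*+\varepsilon d\in B\setminus K$ for all small $\varepsilon>0$. Hence $\Phi(p^*)=\gamma$, and $\nabla\Phi(p^*)^Td\ge0$ for all such $d$. It follows that $\nabla\Phi(p^*)=-\lambda s$ with $\lambda\ge0$. This vector is orthogonal to $\eta$, so (i) gives $\gamma\le-\lambda|s|^2$, a contradiction.

Thus $p^*=\tau^*\eta$ and $\mu(\tau^*)\le\gamma$. The line meets $\partial B$ on both sides of $p^*$, so $\mu$ exceeds $\gamma$ somewhere on each side of $\tau^*$. If $\mu$ tended to $-\infty$ at either end, it would have a local maximum with value above $\gamma$. But (i) gives $\mu(\tau)\le0$ whenever $\mu'(\tau)=0$. Since $\mu$ is a nonconstant polynomial, Step 1 follows. This settles the case $n=1$.

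*Step 2: a monotonicity principle.*

Fix a unit vector $e\perp\eta$ and put $F(\sigma,\tau)=\Phi(\sigma e+\tau\eta)$. By (i),
$$F_\tau\ge0\ \Rightarrow\ F\le\sigma F_\sigma+\tau F_\tau.\tag{3.1}$$
Let $S$ be $\mathbb R$ or a closed half-line, and let $J\subset(0,\infty)$ be an open interval. Define $V$ on $J$ either by $V(\sigma)=\max_{\tau\in S}F(\sigma,\tau)/\sigma$ or by the corresponding minimum. Assume that the extremum is attained at interior points of $S$ which stay bounded as $\sigma$ ranges over any compact subset of $J$. We claim that $V$ is nondecreasing.

Locally, $V$ is an extremum of smooth functions over a fixed compact interval, so it is locally Lipschitz. Let $V$ be differentiable at $\sigma_0$, and let $\tau_0$ be an interior extremizer there. The function $V(\sigma)-F(\sigma,\tau_0)/\sigma$ has an extremum at $\sigma_0$, and $F_\tau(\sigma_0,\tau_0)=0$. By (3.1),
$$V'(\sigma_0)=\frac{\sigma_0F_\sigma(\sigma_0,\tau_0)-F(\sigma_0,\tau_0)}{\sigma_0^2}\ge0.$$
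This proves the claim.

*Step 3: the degree $N$ of $F$ in $\tau$ is even.*

Let $b(\sigma)\not\equiv0$ be the coefficient of $\tau^N$. Since $F(0,\cdot)=\mu$, we have $N\ge2$. Suppose that $N$ is odd. Choose $\delta>0$ so that $b$ has no zero in $(0,\delta)$, and let $S$ be the half-line with endpoint $0$ on which $b(\sigma)\tau^N\le0$.

Then $F(\sigma,\tau)\to-\infty$ as $|\tau|\to\infty$ in $S$, locally uniformly in $\sigma\in(0,\delta)$. On the other hand, Step 1 gives
$$\liminf_{\sigma\downarrow0}\ \max_{\tau\in S}F(\sigma,\tau)\ge\sup_{\tau\in S}\mu(\tau)=+\infty.$$
After decreasing $\delta$, the maximum is therefore not attained at $\tau=0$. By Step 2, $\max_SF(\sigma,\cdot)/\sigma$ is finite and nondecreasing on $(0,\delta)$. It also tends to $+\infty$ as $\sigma\downarrow0$, which is impossible.

*Step 4: conclusion.*

If $\sigma>0$ and $b(\sigma)\ne0$, then $F_\tau(\sigma,\cdot)$ has odd degree, so it is positive near one end of the real line. Divide the inequality in (3.1) by $\tau^N$ and pass to that end. This gives $b\le\sigma b'+Nb$, and hence
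$$(\sigma^{N-1}b)'\ge0\quad\text{on }(0,\infty).$$
The nonzero polynomial $\sigma^{N-1}b$ vanishes at $0$, so $b>0$ on $(0,\infty)$. Step 2 now applies to the minimum over $S=\mathbb R$, with $J=(0,\infty)$. We obtain
$$F(\sigma,\tau)\ge\sigma\min_{\mathbb R}F(1,\cdot)\qquad(\sigma\ge1,\ \tau\in\mathbb R).$$
As $e$ was arbitrary, this and Step 1 show that $\liminf_{\lambda\to\infty}\Phi(\lambda\omega)/\lambda>-\infty$ for every $\omega\ne0$. By (ii), $\deg\Phi\ge2$. The leading form of $\Phi$ is therefore nonnegative, and so its degree is even. □

**Lemma 3.2.** *Let $\phi\in C^k(\mathbb R^n)$ have a nondegenerate minimizer $\bar x$. Suppose that $\nabla^k\phi(u)=0$ whenever $T_u\phi$ has a well above $\phi(\bar x)$. Then $\phi\in\Pi_{k-1}$.*

*Proof.* The map $u\mapsto T_u\phi$ is continuous. Hence the set $U$ of points $u$ for which $T_u\phi$ has a well above $\phi(\bar x)$ is open. The polynomial $Q=T_{\bar x}\phi$ has such a well, on a small ball about $\bar x$. So the nonempty closed set $E=\{u:T_u\phi=Q\}$ lies in $U$.

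Let $u\in E$, and take an open ball about $u$ contained in $U$. On this ball $\phi$ is a polynomial of degree less than $k$, which must be $T_u\phi=Q$. Thus $E$ is also open. Consequently $E=\mathbb R^n$ and $\phi=Q\in\Pi_{k-1}$. □

**Lemma 3.3.** *Let $\phi\in\Pi_k\cap\mathcal P_k$, where $k$ has either parity, and let $\bar x$ be a nondegenerate minimizer. Then $\phi$ is star-convex about $\bar x$.*

*Proof.* Here $T_u\phi=\phi$ for all $u$. Suppose that $\Lambda_\phi(t;\bar x)>\phi(\bar x)$ for some $t$. By (2.2), $\nabla\phi(t)\ne0$. For small $\varepsilon>0$, the inverse function theorem gives $u\ne\bar x$ near $\bar x$ with
$$\nabla\phi(u)=-\varepsilon\nabla\phi(t).\tag{3.2}$$
If $\varepsilon$ is small enough, both $\Lambda_\phi(t;u)$ and $\Lambda_\phi(u;u)=\phi(u)$ exceed $\phi(\bar x)$. Then (2.2), with $x=\bar x$, yields $\eta^T\nabla\phi(t)<0$ and $\eta^T\nabla\phi(u)<0$ for the same $\eta$. This contradicts (3.2). □

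**Theorem 3.4.** *(Odd Order Rigidity). Let $k\ge3$ be odd, and let $\phi\in C^k(\mathbb R^n)$ have a nondegenerate minimizer $\bar x$. The following are equivalent:*

*(I) $\phi\in\mathcal I_k$,*

*(II) $\phi\in\mathcal P_k$,*

*(III) $\phi$ is pseudoinvex of order $k$ at every $u$ for which $T_u\phi$ has a stationary point,*

*(IV) $\phi\in\Pi_{k-1}$ and $\phi$ is star-convex about $\bar x$.*

*In this case one may take $\eta(x,u)=\bar x-u$.*

*Proof.* Clearly (I) implies (II), and (II) implies (III).

Assume (III), and let $T_u\phi$ have a well above $\phi(\bar x)$. Then it has a stationary point, so (2.2) holds at $u$ with $x=\bar x$. Thus
$$\Phi(p)=T_u\phi(u+p)-\phi(\bar x)$$
satisfies the hypotheses of Lemma 3.1. Its degree is even, so $\nabla^k\phi(u)=0$. By Lemma 3.2, $\phi\in\Pi_{k-1}$. Now every $T_u\phi=\phi$ has the stationary point $\bar x$. Hence $\phi\in\mathcal P_k$, and Lemma 3.3 gives (IV).

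Finally, (IV) gives $T_u\phi=\phi$ and $\Lambda_\phi(t;\bar x)\le\phi(\bar x)\le\phi(x)$. This is (2.1) with $\eta=\bar x-u$. □

### 3.1. Weak Duality

**Theorem 3.5.** *(Third Order). Let $k=3$, and let $\phi\in C^3(\mathbb R^n)$ have a nondegenerate minimizer $\bar x$. Suppose that no $T_u\phi$ has a stationary value above $\phi(\bar x)$. Then $\phi$ is a strictly convex quadratic. In particular, $\mathcal I_3=\mathcal P_3=\mathcal W_3$.*

*Proof.* Let $Q=T_u\phi$ have a well above $\phi(\bar x)$ on a ball $B$, and let $t_0$ minimize $Q$ on $B$. Then
$$Q(t_0+d)=Q(t_0)+\tfrac12d^TAd+Z(d),$$
where $A$ is positive definite and $Z$ is a cubic form.

Suppose $Z\ne0$. Let $d$ minimize $Z$ on the ellipsoid $d^TAd=1$, and write $Z(d)=-\alpha<0$. The multiplier rule and Euler's identity give $\nabla Z(d)=-3\alpha Ad$. Hence
$$\nabla Q(t_0+\lambda d)=\lambda(1-3\alpha\lambda)Ad.$$
The point with $\lambda=1/(3\alpha)$ is stationary and maximizes $Q$ on the ray $\lambda\ge0$. This ray meets $\partial B$, so the stationary value exceeds $\phi(\bar x)$, a contradiction.

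Thus $\nabla^3\phi(u)=0$, and Lemma 3.2 shows that $\phi$ is quadratic. The last assertion follows from Theorem 3.4. □

For the remaining constructions, fix a $C^\infty$ function $\nu\ge0$ on $\mathbb R$ with support in $[\frac14,\frac12]$ and integral $1$.

**Theorem 3.6.** *(I) For all $k\ge4$ and $n\ge1$, we have $\mathcal P_k\ne\mathcal W_k$.*

*(II) For odd $k\ge5$ and $n\ge4$, the class $\mathcal W_k$ contains a $C^\infty$ function that is not a polynomial.*

*Proof.* (I) Let $\phi(x)=3x_1^4-9x_1^3+8x_1^2+|x'|^2$. This quartic is coercive. Since $12x_1^2-27x_1+16>0$, its only stationary point is the nondegenerate minimizer $0$. So $\phi\in\mathcal W_k$. But $\Lambda_\phi(e_1;0)=1>0$, and Lemma 3.3 shows that $\phi\notin\mathcal P_k$.

(II) We adapt the well-known polynomial $(x^2y-x-1)^2+(x^2-1)^2$, which has two minima and no other stationary point (see [3]). Put $K=A_1^2+A_2^2+A_3^2$, where
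$$A_1=x_3+1-x_1x_2,\qquad A_2=x_1x_3-1,\qquad A_3=x_1^2+x_4^2-1.$$
The equations $\partial_2K=\partial_3K=\partial_1K=0$ read
$$x_1A_1=0,\qquad A_1+x_1A_2=0,\qquad -x_2A_1+x_3A_2+2x_1A_3=0.\tag{3.3}$$
If $x_1=0$, the second equation gives $x_3=-1$, and the third becomes $1=0$. Hence (3.3) implies $x_1\ne0$ and $A_1=A_2=A_3=0$. In particular, it implies $K=0$, $\nabla K=0$ and $|x_4|<1$.

Now define
$$\theta(s)=s^2+\varepsilon\int_{-\infty}^s(s-a)^k\nu(a)\,da,\qquad\phi(x)=K+\theta(x_4)+\sum_{i\ge5}x_i^2.$$
The function $\phi$ is smooth, nonnegative and not a polynomial. It vanishes at $(1,2,1,0,\dots,0)$. This minimizer is nondegenerate, because the gradients of $A_1,A_2,A_3,x_4,\dots,x_n$ are independent there.

The Taylor polynomials of $\theta$ are
$$T_s\theta(\tau)=\tau^2+\varepsilon\int_{-\infty}^s(\tau-a)^k\nu(a)\,da.$$
For small $\varepsilon>0$ they are all convex on $[-1,1]$. Since $k$ is odd, $T_s\theta(0)\le0$. So their stationary values in $(-1,1)$ are nonpositive.

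As $K$ has degree four, $T_u\phi$ is obtained from $\phi$ by replacing $\theta$ with $T_{u_4}\theta$. A stationary point $t$ of $T_u\phi$ satisfies (3.3). Hence $K(t)=0$, $t_i=0$ for $i\ge5$, and $t_4\in(-1,1)$ is stationary for $T_{u_4}\theta$. Therefore $T_u\phi(t)\le0=\min\phi$. □

## 4. Invexity and Pseudoinvexity of Even Order

**Theorem 4.1.** *(Even Order Separation). Let $k\ge4$ be even and $n\ge1$. There is a $C^\infty$ function $\phi\ge0$ on $\mathbb R^n$, with $\phi(0)=0$ and $\nabla^2\phi(0)$ positive definite, such that*

*(I) $\phi$ is pseudoinvex of order $k$ everywhere, with $\eta(x,u)=-u$,*

*(II) $\phi$ is not invex of order $k$ at $e_1$, for any choice of $\eta$,*

*(III) $\nabla\phi(e_1)$ is a positive multiple of $e_1$, and $\Lambda_\phi(e_1;0)>0$.*

*Proof.* We perturb a star-convex polynomial whose tangent plane at $e_1$ passes exactly through the lowest point of its graph.

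*Step 1: the polynomial.*

Put
$$q(s)=(s-1)^{k-1}+1,\qquad P(x)=x_1q(x_1)+|x'|^2+|x'|^k.$$
Then $P>0$ away from its nondegenerate minimizer $0$, and $\nabla P(e_1)=e_1$. Moreover,
$$\Lambda_P(t;0)=-(k-1)t_1^2(t_1-1)^{k-2}-|t'|^2-(k-1)|t'|^k,$$
which is negative except at $0$ and $e_1$.

Let $\Gamma=\{u\ne0:|u'|\le u_1\}$. We claim that $P$ has a neighbourhood $\mathcal N$ in $\Pi_k$ such that, for every $Q\in\mathcal N$ with $Q(0)\le0$,
$$u\in\Gamma,\quad u^T\nabla Q(t)\le0\ \Rightarrow\ \Lambda_Q(t;0)\le0.\tag{4.1}$$

Choose small open balls $B_0$ about $0$ and $B_1$ about $e_1$. Outside them, $\Lambda_P(t;0)\le-\kappa(1+|t|^k)$ for some $\kappa>0$. So if $\mathcal N$ is small, every $Q\in\mathcal N$ has three properties:

- $Q$ is convex on $B_0$;
- $|\nabla Q-e_1|<\frac12$ on $B_1$;
- $\Lambda_Q(t;0)<0$ outside $B_0\cup B_1$.

On $B_0$, convexity gives $\Lambda_Q(t;0)\le Q(0)\le0$. On $B_1$ we have $u^T\nabla Q(t)\ge u_1-|u|/2>0$ for $u\in\Gamma$. This proves (4.1).

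*Step 2: the perturbation.*

Let $\chi\ge0$ be a smooth function on $\mathbb R^{n-1}$, supported in the unit ball and equal to $1$ near $0$. Take $\chi=1$ if $n=1$. Define
$$\beta(s)=\int_{-\infty}^s(a-s)^{k-1}\nu(a)\,da,\qquad\psi(x)=x_1\beta(x_1)\chi(x'/x_1)\quad(x_1>0),$$
and $\psi=0$ for $x_1\le0$. Then $\psi$ is smooth, with support in $\Gamma\cap\{x_1\ge\frac14\}$. The function $\beta$ is a polynomial of degree $k-1$ on $[\frac12,\infty)$, and $\beta^{(k)}=-(k-1)!\,\nu$.

The value $T_u\psi(0)$ depends only on the restriction of $\psi$ to the line through $0$ and $u$. For $u_1=s>0$, a telescoping sum gives
$$T_u\psi(0)=\chi(u'/s)\sum_{j=0}^k\frac{(-s)^j}{j!}\frac{d^j}{ds^j}\big(s\beta(s)\big)=\chi(u'/s)\,\frac{s^{k+1}\beta^{(k)}(s)}{k!}\le0.\tag{4.2}$$

We next show that $\{T_u\psi:u\in\mathbb R^n\}$ is bounded in $\Pi_k$. By compactness, only $u\in\Gamma$ with $u_1\ge1$ need be considered. On $\{x_1>\frac12\}$ we have $\psi=\sum_{i=1}^k\psi_i$, where $\psi_i$ is a constant multiple of $x_1^i\chi(x'/x_1)$.

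Let $\alpha$ be a multi-index with $|\alpha|\le k$. The number $\partial^\alpha(T_u\psi_i)(0)$ is the value at $\lambda=0$ of the Taylor polynomial of order $k-|\alpha|$, centred at $\lambda=1$, of
$$\lambda\mapsto(\partial^\alpha\psi_i)(\lambda u)=\lambda^{i-|\alpha|}\partial^\alpha\psi_i(u).$$
If $i>|\alpha|$, the monomial is reproduced exactly and this value is $0$. If $i\le|\alpha|$, the value is a fixed multiple of $\partial^\alpha\psi_i(u)$. The latter is homogeneous of nonpositive degree, so it is bounded on $\Gamma\cap\{u_1\ge1\}$. Boundedness follows.

*Step 3: pseudoinvexity.*

On the support of $\psi$, the ratios $|\psi|/x_1^k$ and $x_1^k/P$ are bounded. By this and Step 2, we can fix $\varepsilon\in(0,\frac12]$ such that
$$\phi=P+\varepsilon\psi$$
satisfies $\phi\ge P/2$ and $T_u\phi\in\mathcal N$ for all $u$. Note that $\phi=P$ near $0$.

Let $Q=T_u\phi$, and suppose $u^T\nabla Q(t)\le0$. If $u$ is outside the support of $\psi$, then $Q=P$. Otherwise (4.1) applies, in view of (4.2). In both cases $\Lambda_Q(t;0)\le0$, and therefore
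$$\Lambda_Q(t;u)=\Lambda_Q(t;0)+u^T\nabla Q(t)\le0\le\phi(x).$$
This proves (I).

*Step 4: failure of invexity.*

Near $e_1$, the function $\phi$ equals the polynomial
$$Q(t)=t_1\tilde q(t_1)+|t'|^2+|t'|^k,\qquad\tilde q(s)=q(s)+\varepsilon\int_{\mathbb R}(a-s)^{k-1}\nu(a)\,da.$$
So $Q=T_{e_1}\phi$. Put $\delta=\tilde q(0)$. From the support of $\nu$ we get
$$0<\delta\le\varepsilon2^{1-k},\qquad\Lambda_Q(e_1;0)=-\tilde q'(1)\ge\varepsilon(k-1)2^{2-k}\ge6\delta.$$
Since $Q\in\mathcal N$, we have $\nabla Q(e_1)=\rho e_1$ with $\frac12<\rho<\frac32$. This proves (III).

Suppose that (2.1) holds for $u=e_1$ and $x=0$, and put $\zeta=e_1+\eta$. Taking $t=\zeta$ gives $Q(\zeta)\le0$, so $\zeta_1\tilde q(\zeta_1)\le0$. For $s\le0$,
$$\tilde q'(s)\ge(k-1)(1-\varepsilon)(1-s)^{k-2}\ge1,$$
so $\tilde q(s)\le\delta+s$. It follows that $\zeta_1\ge-\delta$. Taking $t=e_1$ now gives
$$0\ge\Lambda_Q(e_1;\zeta)=\Lambda_Q(e_1;0)+\rho\zeta_1\ge6\delta-\tfrac32\delta>0.$$
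This contradiction proves (II). □

## 5. Wolfe and Mond-Weir Type Higher Order Symmetric Duality

Let $f\in C^k(\mathbb R^n\times\mathbb R^m)$. Let $C\subset\mathbb R^n$ and $D\subset\mathbb R^m$ be nonempty compact convex sets with support functions $s(\cdot|C)$ and $s(\cdot|D)$. Let $g(u,v,r)$ and $h(x,y,p)$ be the Taylor kernels of order $k$ of $f(\cdot,v)$ at $u$ and of $f(x,\cdot)$ at $y$. Put
$$H=\nabla_yf(x,y)-z+\nabla_ph,\qquad L=f(x,y)+s(x|C)-y^Tz+h-p^T\nabla_ph,$$
$$G=\nabla_xf(u,v)+w+\nabla_rg,\qquad M=f(u,v)-s(v|D)+u^Tw+g-r^T\nabla_rg.$$
The programs of [4] are the following.

**(WHP)** Minimize $L-y^TH$ subject to $H\le0$, $p^TH\ge0$, $x,y\ge0$, $z\in D$.

**(WHD)** Maximize $M-u^TG$ subject to $G\ge0$, $r^TG\le0$, $u,v\ge0$, $w\in C$.

**(MHP)** Minimize $L$ subject to $H\le0$, $y^TH\ge0$, $p^TH\ge0$, $x\ge0$, $z\in D$.

**(MHD)** Maximize $M$ subject to $G\ge0$, $u^TG\le0$, $r^TG\le0$, $v\ge0$, $w\in C$.

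The Wolfe objectives are taken as they appear in the proof of [4, Theorem 3.1]. The displayed programs in [4] omit $z$ and $w$ from the last brackets.

By the *sections* of $f$ we mean the functions
$$\phi^1_{v,w}=f(\cdot,v)+w^T(\cdot)\quad(v\ge0,\ w\in C),\qquad\phi^2_{x,z}=-f(x,\cdot)+z^T(\cdot)\quad(x\ge0,\ z\in D).$$
With $Q_1=T_u\phi^1_{v,w}$ and $Q_2=T_y\phi^2_{x,z}$, we have $G=\nabla Q_1(u+r)$, $H=-\nabla Q_2(y+p)$ and
$$M-u^TG=\Lambda_{Q_1}(u+r;0)-s(v|D),\qquad L-y^TH=s(x|C)-\Lambda_{Q_2}(y+p;0).\tag{5.1}$$

Hypotheses (i) and (ii) of [4, Theorem 4.1], imposed at all feasible solutions, give the following condition.

**(P)** The section $\phi^1_{v,w}$ is pseudoinvex of order $k$ at $u$ whenever $(u,v,w,r)$ is feasible for (MHD). The section $\phi^2_{x,z}$ is pseudoinvex of order $k$ at $y$ whenever $(x,y,z,p)$ is feasible for (MHP).

The sign conditions on $\eta$ in [4] are neither assumed nor asserted below.

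**Theorem 5.1.** *(Equivalence of the Hypotheses). Let $k\ge3$ be odd, and suppose that every section has a nondegenerate minimizer. Then (P) holds if and only if every section is invex of order $k$ everywhere. In that case every section is a star-convex polynomial of degree less than $k$, and the four programs coincide with those of order $k-1$.*

*Proof.* If $u+r$ is a stationary point of $T_u\phi^1_{v,w}$, then $G=0$, so $(u,v,w,r)$ is feasible for (MHD). The same argument applies to (MHP). Thus (P) gives condition (III) of Theorem 3.4 for every section. That theorem yields invexity and the polynomial form, and so the terms of order $k$ in $g$ and $h$ vanish. The converse is immediate. □

The assumption on the sections holds, for example, when $f$ is strongly convex in $x$ and strongly concave in $y$.

**Theorem 5.2.** *(Weak Duality). Suppose that*

*(i) every section has a nondegenerate minimizer in the nonnegative orthant,*

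*(ii) condition (P) holds.*

*If $k\ge3$ is odd, then weak duality holds for both the Wolfe pair and the Mond-Weir pair. For every even $k\ge4$ and all $n,m\ge1$, there are data satisfying (i) and (ii) for which it holds for the Mond-Weir pair and fails for the Wolfe pair.*

*Proof.* Let $k$ be odd, and take feasible solutions of either pair. By Theorem 5.1, $Q_1=\phi^1_{v,w}$, and this polynomial is star-convex about its minimizer $\hat x\ge0$. As $G\ge0$,
$$\Lambda_{Q_1}(u+r;0)=\Lambda_{Q_1}(u+r;\hat x)-\hat x^TG\le Q_1(\hat x)\le Q_1(x)\le f(x,v)+s(x|C).$$
In the same way, $\Lambda_{Q_2}(y+p;0)\le-f(x,v)+s(v|D)$. By (5.1),
$$M-u^TG\le f(x,v)+s(x|C)-s(v|D)\le L-y^TH.$$
This is weak duality for the Wolfe pair. For the Mond-Weir pair, the constraints $u^TG\le0$ and $y^TH\ge0$ then give $M\le L$.

Let $k$ be even. Take $C=\{0\}$, $D=\{0\}$ and $f(x,y)=\phi(x)-|y|^2$, with $\phi$ from Theorem 4.1. Then (i) and (ii) hold. For the Mond-Weir pair, Theorem 4.1(I) and $u^TG\le0$ give $M\le0$. Also, (5.1) gives $L\ge L-y^TH=\phi(x)+|y+p|^2\ge0$.

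For the Wolfe pair, the origin is primal feasible with value $0$. By Theorem 4.1(III), $(e_1,0,0,0)$ is dual feasible with value $\Lambda_\phi(e_1;0)>0$. □

## 6. Special Cases

(1) Nondegeneracy cannot be dropped from Theorem 3.4, even in a single direction. For odd $k$, let $\phi(x)=x_1^{k+1}+|x'|^2$. This function is strictly convex and coercive, and
$$T_u\phi(t)=t_1^{k+1}-(t_1-u_1)^{k+1}+|t'|^2.$$
If $u_1\ne0$, then $u_1\partial_1T_u\phi>0$ everywhere, so (2.2) holds vacuously with $\eta=-u_1e_1$. If $u_1=0$, then (2.1) holds with $\eta=-u$. Thus $\phi$ is pseudoinvex of order $k$ everywhere. It is not invex of order $k$ when $u_1\ne0$, because $s\mapsto\Lambda_{T_u\phi}(se_1;\zeta)$ then has odd degree $k$ for every $\zeta$.

(2) For odd $k\ge5$, star-convexity in Theorem 3.4 cannot be strengthened to convexity. The quartic $x_1^4-3x_1^3+3x_1^2+|x'|^2$ is star-convex about its nondegenerate minimizer $0$, but it is not convex.

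(3) For even $k\ge4$, even $\mathcal I_k$ contains functions that are not polynomials. Take $\phi=|x|^2+|x|^k+\varepsilon\psi$, with $\psi$ from Section 4. The Hessian of $|x|^2+|x|^k$ is at least $(2+k|x|^{k-2})I$, and the family $\{T_u\psi\}$ is bounded. So for small $\varepsilon>0$ we have $\phi\ge0$, and every $T_u\phi$ is convex. By (4.2), $T_u\phi(0)\le0$. Hence (2.1) holds with $\eta=-u$.
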